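\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{property}{Property}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Singletons Without the Gap\\ Sharp Thresholds for Negative Dependence, Chernoff Bounds,\\ and the Makespan of Monotone Backoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A window of a backoff algorithm drops $N$ balls uniformly into $B$ bins, and its successes are the singletons, the bins holding exactly one ball. Zhou, Calvert and Young proved that the singleton indicators satisfy a negative correlation inequality when $|N-B|\ge\sqrt N$. We find exactly the pairs $(N,B)$ for which their inequality holds. For large $N$, we also find asymptotically sharp thresholds for the complementary inequality and for conditional negative association. All three properties fail when $N$ is close enough to $B$. Nevertheless, we show that both standard Chernoff bounds hold with their usual constants for every $N$ and $B$, even for sums of arbitrary $[0,1]$-valued functions of the individual bins. As an application, we show that the best worst-case makespan of monotone windowed backoff, on a batch of unknown size $n$, is $(e+o(1))\,n\lg\lg n/\ln\lg\lg n$.
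\end{abstract}

\section{Introduction}

When many devices share one channel, backoff lets them resolve collisions by retrying at random times. The analysis of such an algorithm comes down to counting the slots in which exactly one device transmits. Zhou, Calvert and Young~\cite{ZCY} proposed to control this count with the standard Chernoff bounds, by way of a negative correlation inequality. Here we determine how far negative correlation extends, and we show that the Chernoff bounds extend further.

\medskip\noindent{\bf Formal Model.} A \defn{batch} of $n$ packets is present at the start. Time consists of \defn{slots}, grouped into consecutive \defn{windows} of sizes $w_1,w_2,\dots$. In each window, every remaining packet independently picks a uniformly random slot. It \defn{succeeds}, and leaves, if no other packet picks that slot. The \defn{makespan} is the slot of the last success. We call an algorithm \defn{monotone} if $w_1\le w_2\le\cdots$ is a fixed sequence that does not depend on $n$. We write $\lg$ for $\log_2$.

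\medskip\noindent{\bf Background.} One window amounts to dropping $N$ balls independently and uniformly into $B$ bins. Let $I_j$ be the indicator that bin $j$ is a \defn{singleton}, that is, holds exactly one ball. The bin loads are negatively associated~\cite{DR}, but $I_j$ is not monotone in the load, so the $I_j$ do not inherit this. The main theorem of~\cite{ZCY} is that, if $|N-B|\ge\sqrt N$, they still have the following property.

\begin{property}\label{p1}
For every set $S$ of bins, $\Pr[I_j=1\text{ for all }j\in S]\le\prod_{j\in S}\Pr[I_j=1]$.
\end{property}

This leaves a gap around $N=B$, which is where a window is most efficient. It also leaves the lower tail, which is the one needed for makespan. Both tails are asserted in~\cite{ZCY}, but the comparison of Taylor coefficients used there is valid only for a nonnegative exponent.

In fact, Property~\ref{p1} does not imply a lower-tail Chernoff bound for general indicators. For even $B\ge4$, set all $B$ indicators to $0$ with probability $1/(B-1)$, and otherwise set a uniformly random half of them to $1$. Given that $j\ge1$ specified indicators are $1$, another is $1$ with probability $(B/2-j)/(B-j)$. This is at most its unconditional probability $(B/2-1)/(B-1)$, so Property~\ref{p1} holds. Yet the sum has mean about $B/2$ and vanishes with probability $1/(B-1)$.

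\medskip\noindent{\bf Our Goal.} We want to know (1) when the singleton indicators are negatively dependent, and in what sense, and (2) whether the Chernoff bounds survive when they are not.

\medskip\noindent{\bf Benefits of Our Approach.} Our answer to the second question is elementary, and Section~\ref{sec:chernoff} can be read on its own. It applies to every window, whatever the number of packets. This lets us follow a backoff algorithm closely enough to find the leading constant of its makespan.

\subsection{Our Results}

Throughout, $d=N-B$. We first characterize Property~\ref{p1}.

\begin{theorem}\label{t1}
Drop $N\ge2$ balls uniformly into $B\ge2$ bins. The following are equivalent:
\begin{itemize}
\item $I_1,\dots,I_B$ satisfy Property~\ref{p1};
\item $\Cov(I_1,I_2)\le0$;
\item $N\le2d(d+1)$ or $(N,B)=(5,4)$.
\end{itemize}
\end{theorem}

Thus the true threshold is $|N-B|\approx\sqrt{N/2}$. Next we strengthen the conclusion. Random variables are \defn{negatively associated} if any two nondecreasing functions of disjoint sets of them have nonpositive covariance.

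\begin{property}\label{p2}
For every set $S$ of bins, $\Pr[I_j=0\text{ for all }j\in S]\le\prod_{j\in S}\Pr[I_j=0]$.
\end{property}

\begin{property}\label{p3}
The $I_j$ are negatively associated, and remain so after conditioning on the values of any subset of them.
\end{property}

\begin{theorem}\label{t2}
Let
\[
\kappa_2=e+e(e-1)\ln(1-1/e)=0.5759\ldots,\qquad \kappa_3=\frac{e}{2(e-1)}=0.7909\ldots.
\]
For every $\eta\in(0,1/2)$ there is an $N_0$ such that the following holds when $N\ge N_0$ balls are dropped uniformly into $B\ge2$ bins.
\begin{itemize}
\item[(a)] Property~\ref{p2} holds if $d^2\ge(\kappa_2+\eta)N$, and fails if $d^2\le(\kappa_2-\eta)N$.
\item[(b)] Property~\ref{p3} holds if $d\ge\sqrt{(\kappa_3+\eta)N}$, and fails if $d\le\sqrt{(\kappa_3-\eta)N}$. If $B\ge N$, then the $I_j$ are not even negatively associated.
\end{itemize}
\end{theorem}

So, for large $N$, the hypothesis of~\cite{ZCY} also gives Property~\ref{p2}, and exactly one of its two cases gives negative association. Some lower bound on $N$ is needed: for $(N,B)=(2,4)$, there is no singleton with probability $1/4>(5/8)^4$.

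Our third result needs no relation between $N$ and $B$, and is not limited to singletons.

\begin{theorem}\label{t3}
Drop $N$ balls independently, each into at most one of $B$ bins. Let $Y_j\in[0,1]$ be any function of the set of balls in bin $j$, and put $Y=\sum_jY_j$ and $\mu=E[Y]$. Assume one of the following:
\begin{itemize}
\item[(i)] every ball is uniform over the $B$ bins, where $N,B\ge1$ are arbitrary;
\item[(ii)] every ball lands in bin $j$ with probability at most $p_j$, where $\max_jp_j\le\frac14$ and $\sum_jp_j^2\le\frac14$.
\end{itemize}
Then
\begin{align*}
\Pr[Y\ge(1+\epsilon)\mu]&\le\exp\bigl(-\min\{\epsilon,\epsilon^2\}\mu/3\bigr)&&(\epsilon>0),\\
\Pr[Y\le(1-\epsilon)\mu]&\le\exp\bigl(-\epsilon^2\mu/2\bigr)&&(0<\epsilon\le1).
\end{align*}
\end{theorem}

For identically distributed balls, (ii) asks only that no bin have probability above $1/4$. Taking $Y_j=I_j$ in (i) supplies the lower-tail bound used in~\cite{ZCY}.

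Finally, we turn to makespan. \textsc{Log-Log Backoff} (LLB) has a smooth version and a plateau version, both described in Section~\ref{sec:describe}. Put
\[
L=\lg\lg n,\qquad \Lambda=nL/\ln L .
\]

\begin{theorem}\label{t4}
For a batch of $n$ packets and a fixed constant $C$, each bound below holds with probability $1-O(1/n)$.
\begin{itemize}
\item If $C>e$, smooth LLB has makespan at most $C\Lambda$.
\item If $C<e$, every monotone algorithm has makespan above $C\Lambda$ for infinitely many $n$.
\item Plateau LLB has makespan at most $C\Lambda$ if $C>4$, and above $C\Lambda$ for infinitely many $n$ if $C<4$.
\end{itemize}
\end{theorem}

\subsection{Related Work}

The closest work is~\cite{ZCY}. Our proof of Theorem~\ref{t1} keeps its reduction to a sequence of conditional probabilities, and determines the sign of each step of that sequence. Other related work falls into two groups.

\medskip\noindent{\bf Dependencies, Chernoff Bounds, \& Balls-in-Bins.} Inequalities such as Properties~\ref{p1} and~\ref{p2} yield upper- and lower-tail bounds, respectively; see Panconesi and Srinivasan~\cite{PS}. The results of Dubhashi and Ranjan~\cite{DR} give the bounds of Theorem~\ref{t3} when the $Y_j$ are all nondecreasing or all nonincreasing. The usual Poisson approximation handles arbitrary functions of the loads, at the price of a factor $e\sqrt N$ in the probability~\cite{MU}.

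Ghosh and Goldstein~\cite{GG} and Bartroff, Goldstein and I\c{s}lak~\cite{BGI} use size-biased couplings for the complementary counts of non-isolated balls and non-singleton bins. Their bounds scale with the mean of the complement, so they are strongest when singletons are plentiful. Ben-Hamou, Boucheron and Ohannessian~\cite{BBO} bound the number of singletons for arbitrary bin probabilities. In the heavily loaded uniform case, their variance factor exceeds $\mu$ by a factor of order $N/B$.

Theorem~\ref{t3} rests on a H\"older-type inequality, proved one coordinate at a time as in Finner~\cite{Fin}. Related inequalities for permutations of $B$ items hold with exponent $2$~\cite{CLL} and with the optimal exponent $1+\Theta(1/\log B)$~\cite{BC}. The latter paper also reduces entropy inequalities for many independent particles to one particle. What we add is that, for functions of bounded ratio, exponents $1+O(p_j)$ suffice. The remaining loss is then small enough to remove.

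Theorem~\ref{t2} uses the classical description of the loads as conditioned Poisson variables~\cite{KSC}, and a criterion of Pemantle~\cite{Pem}.

\medskip\noindent{\bf Backoff Algorithms.} Bender et al.~\cite{BFH} proved that LLB has makespan $\Theta(\Lambda)$ and that this order is optimal among monotone algorithms. The upper bound is rederived in~\cite{ZCY}. Theorem~\ref{t4} identifies the constants, and shows that they separate the two versions of LLB. Non-monotone algorithms can achieve makespan $O(n)$~\cite{GT}.

\section{Analysis for Property~\ref{p1}}

\subsection{Preliminaries}

Let $P(N,B)=\frac NB(1-\frac1B)^{N-1}$ be the probability that a given bin is a singleton. Given that $j<\min\{N,B\}$ specified bins are singletons, the other balls are uniform over the other bins. A further bin is then a singleton with probability
\[
\mathcal P_j=P(N-j,B-j).
\]
In particular, $\Cov(I_1,I_2)=\mathcal P_0(\mathcal P_1-\mathcal P_0)$. We record that
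\begin{equation}\label{eq:small}
P(4,3)=\tfrac{32}{81}\;<\;P(5,4)=\tfrac{405}{1024}\;>\;P(6,5)=\tfrac{6144}{15625}.
\end{equation}

\subsection{The Exact Threshold}

\begin{lemma}\label{l:ratio}
Let $N\ge2$ and $B\ge3$. Put $a=N-1$, $b=B-1$, $m=a+\frac12$ and $K=a-2d(d+1)$. Then
\[
2mb^2\ln(\mathcal P_1/\mathcal P_0)<K+1 .
\]
Moreover, if $K\ge0$ and $(N,B)\ne(5,4)$, then $\mathcal P_1>\mathcal P_0$.
\end{lemma}

\begin{proof}
We have
\[
\ln\frac{\mathcal P_1}{\mathcal P_0}=a\ln(1-b^{-2})+\ln\frac{1+1/b}{1-1/b}-\ln\frac{1+1/(2m)}{1-1/(2m)}.
\]
The last logarithm is $1/m+R$, where $R=\frac1{12m^3}+\frac1{80m^5}+\cdots$. The quantity $m^3R$ decreases in $m$, and its value at $m=3/2$ gives $0<R\le0.09/m^3$. We expand the other two logarithms and use $(2b-a)/b^2-1/m=K/(2mb^2)$ to get
\[
\ln\frac{\mathcal P_1}{\mathcal P_0}=\frac{K}{2mb^2}+Q,\qquad
Q=\sum_{k\ge2}\Bigl(\frac{2b}{2k-1}-\frac ak\Bigr)b^{-2k}-R .
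\]
Apply $2m(A-m/k)\le kA^2/2$ with $A=\frac{2b}{2k-1}+\frac1{2k}$. Since $b\ge2$,
\[
2mb^2Q\le\sum_{k\ge2}\frac k2\Bigl(\frac2{2k-1}+\frac1{4k}\Bigr)^24^{2-k}\le0.63+0.36\sum_{k\ge3}4^{2-k}<1 .
\]
This is the first claim.

Now let $K\ge0$ and $(N,B)\ne(5,4)$. By \eqref{eq:small}, we may also assume $(N,B)\ne(6,5)$. We check that $a/b\le6/5$ and $m/b\ge2/3$.
\begin{itemize}
\item If $d\ge2$, then $b=a-d\ge d(2d+1)\ge5d$.
\item If $d=1$, then $a\ge4$, and the two exclusions give $b\ge5$.
\item If $d\in\{0,-1\}$, then $a\le b$ and $m/b\ge3/4$.
\item If $d\le-2$, then $a\ge2|d|$, so $2/3\le a/b\le1$.
\end{itemize}
Hence $v=\max\{a/b,2/3\}$ lies in $[2/3,6/5]$ and satisfies $a/b\le v\le m/b$. In $b^3Q$, the term $k=3$ is nonnegative, and each term $k\ge4$ is at least $-0.05\cdot4^{2-k}$. Therefore
\[
b^3Q\ge\frac23-\frac v2-\frac{0.09}{v^3}-0.005 .
\]
The right side is concave in $v$, and is positive at $v=2/3$ and at $v=6/5$. So $Q>0$, and $\mathcal P_1>\mathcal P_0$.
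\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
The first statement implies the second. Suppose the third fails. If $B\ge3$, then $K\ge0$ and Lemma~\ref{l:ratio} gives $\mathcal P_1>\mathcal P_0$. If $B=2$, then $N=2$ and $\mathcal P_1=1>\mathcal P_0$. In both cases the second statement fails.

Suppose the third statement holds. Then $\mathcal P_1\le\mathcal P_0$. For $(5,4)$ this is \eqref{eq:small}. For the other pairs with $B\ge3$, we have $K\le-1$ and Lemma~\ref{l:ratio} applies. For $B=2$, we have $N\ge3$ and $\mathcal P_1=0$.

The third statement passes from $(N,B)$ to $(N-1,B-1)$, because $d$ is unchanged and $(4,3)$ satisfies it. So $\mathcal P_j$ is nonincreasing in $j$. Any $s\le\min\{N,B\}$ bins are therefore all singletons with probability $\mathcal P_0\cdots\mathcal P_{s-1}\le\mathcal P_0^s$. For $s>N$ the probability is $0$.
\end{proof}

\section{Analysis for Properties~\ref{p2} and~\ref{p3}}

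Both properties are governed by the correlation of two bins, given that some other bins are not singletons.

\subsection{Preliminaries}

\begin{fact}[{\cite[Theorem 2.7]{Pem}}]\label{f:pem}
Exchangeable indicators $I_1,\dots,I_B$ satisfy Property~\ref{p3} if and only if the sequence $\Pr[\sum_jI_j=s]/\binom Bs$, $0\le s\le B$, is log-concave and has no internal zeros.
\end{fact}

Let $\mathcal E_k$ be the event $I_1=\dots=I_k=0$. For $0\le k\le B-2$, define
\[
a_k=\Pr[I_B=1\mid\mathcal E_k],\qquad
\Gamma(N,B,k)=\frac{\Pr[I_{B-1}=I_B=1\mid\mathcal E_k]}{a_k^2}-1 .
\]

\begin{lemma}\label{l:cov}
Consider any sequence of triples $(N,B,k)$ with $N\to\infty$ and $0\le k\le B-2$.
\begin{itemize}
\item[(i)] If $d^2/N\to\infty$, and each triple has $B\le100N$ or $k\le B/2$, then eventually $\Gamma<0$.
\item[(ii)] If $d^2/N\to\kappa<\infty$, then $a_k\to1/e$ and, with $x=k/((e-1)B)$,
\[
B^2\,\Gamma=\frac1{2(1+x)^2}-\frac{\kappa}{(1+x)^3}+o(1).
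\]
\end{itemize}
\end{lemma}

Since $k$ may be chosen freely along the sequence, these statements are uniform in $k$.

\begin{proof}
{\it Part 1: few bins.} Suppose $B<N^{3/4}$, so that we are in case (i). If $B=2$, then $\Gamma=-1$. Otherwise, a union bound gives $\Pr[I_B=1,\mathcal E_k]\ge\mathcal P_0(1-B\mathcal P_1)$. Here $K\sim-2N^2$, so Lemma~\ref{l:ratio} gives $\ln(\mathcal P_1/\mathcal P_0)\le-(1-o(1))N^{-1/2}$. Also $B\mathcal P_1\le B\mathcal P_0\le Ne^{-(N-1)/B}=o(N^{-1/2})$. Hence, eventually,
\[
1+\Gamma\le(\mathcal P_1/\mathcal P_0)(1-B\mathcal P_1)^{-2}<1 .
\]
From now on, assume $B\ge N^{3/4}$.

\smallskip{\it Part 2: independent variables.} Let $X$ be Poisson with mean $r$, let $\rho=re^{-r}$, and let $Z$ be $X$ conditioned on $X\ne1$. Let $W$ be the sum of $k$ copies of $Z$ and $B-2-k$ copies of $X$, all independent. By continuity, we can choose $r>0$ so that $E[W]=N-2$. Put $D=B-2+k\rho/(1-\rho)$. Computing the first two moments of $Z-1$ gives
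\begin{equation}\label{eq:mv}
d=(r-1)D,\qquad V:=\Var W=rD-\frac{k\rho(r-1)^2}{(1-\rho)^2}.
\end{equation}
Let $\varphi$ be the characteristic function of $W-(N-2)$. We claim that, for a constant $c>0$,
\begin{equation}\label{eq:reg}
V=\Theta(N),\quad r=O(N^{1/4}),\quad |\varphi(\theta)|\le e^{-cN\theta^2}\ \ (|\theta|\le\pi),\quad \varphi(s/\sqrt V)\to e^{-s^2/2}.
\end{equation}

Suppose first that $B\le100N$. Then $r$ is bounded away from $0$. Uniformly in such $r$, both $X$ and $Z$ have mean and variance $\Theta(r)$, and third absolute central moment $O(r^{3/2})$. Their characteristic functions have modulus at most $e^{-c'r\theta^2}$ on $[-\pi,\pi]$, for a constant $c'>0$. For $X$ this is immediate. For $Z$ with $r$ bounded, it holds because $Z$ takes each of the values $2$ and $3$ with probability bounded below. For $Z$ with $r$ large, Taylor's theorem covers $|\theta|\le\delta/\sqrt r$ for a small constant $\delta$. For the other $\theta$, we have $y=r(1-\cos\theta)\in[\delta^2/5,2r]$, and the modulus is at most $(e^{-y}+\rho)/(1-\rho)\le e^{-y/4}$.

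Suppose instead that $B>100N$ and $k\le B/2$. Then $r<1$ by \eqref{eq:mv}. The first three moments of $X$ and $Z$ are $O(r)$, and at least $B/2-2$ of the summands are Poisson.

In both cases $Br=\Theta(N)$, and the first three assertions of \eqref{eq:reg} follow. The third absolute central moments of the summands add up to $O(N(1+\sqrt r))=o(V^{3/2})$. Lyapunov's central limit theorem gives the last assertion.

\smallskip{\it Part 3: the covariance.} Let $X_1,X_2$ be further independent copies of $X$, and put
\[
u_0=\Pr[W=N-2],\quad u_1=\Pr[W+X_1=N-1],\quad u_2=\Pr[W+X_1+X_2=N].
\]
The loads are distributed as $B$ independent copies of $X$ conditioned to have sum $N$. Hence $a_k=\rho u_1/u_2$ and $\Pr[I_{B-1}=I_B=1\mid\mathcal E_k]=\rho^2u_0/u_2$, so
\begin{equation}\label{eq:G}
\Gamma=\frac{u_0(u_2-2u_1+u_0)-(u_1-u_0)^2}{u_1^2}.
\end{equation}
Fourier inversion gives $u_j=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(\theta)\xi(\theta)^j\,d\theta$, where $\xi(\theta)=E[e^{i\theta(X-1)}]$.

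Put $\alpha=(r-1)/\sqrt V$, $\beta=1/V$ and $\omega=|\alpha|+\beta$. By \eqref{eq:reg}, $\omega\to0$. Moreover,
\[
\frac{E[(X-1)^2]}V=\frac{r+(r-1)^2}{V}=\beta+o(\omega),\qquad
\frac{E|X-1|^3}{V^{3/2}}=O(|\alpha|^3+\beta^{3/2})=o(\omega).
\]
Thus $\xi(s/\sqrt V)-1=i\alpha s-\beta s^2/2+o(\omega)$ for each fixed $s$, and this difference is $O(\omega(1+s^2))$ uniformly in $s$. Substitute $\theta=s/\sqrt V$ and use dominated convergence, which \eqref{eq:reg} permits:
\begin{align*}
\sqrt{2\pi V}\,u_0&=1+o(1),\\
\sqrt{2\pi V}\,(u_1-u_0)&=-\beta/2+o(\omega),\\
\sqrt{2\pi V}\,(u_2-2u_1+u_0)&=-\alpha^2+3\beta^2/4+o(\omega^2).
\end{align*}
Hence $a_k\sim\rho$, and \eqref{eq:G} gives $\Gamma=\beta^2/2-\alpha^2+o(\omega^2)$.

By \eqref{eq:mv}, $\alpha^2/\beta^2=d^2V/D^2=\Theta(d^2N/B^2)$. In case (i) this tends to infinity, since $d^2N/B^2$ is at least $d^2/(4N)$ when $B\le2N$, and at least $N/4$ otherwise. So eventually $\Gamma<0$. In case (ii), \eqref{eq:mv} gives $r\to1$, $\rho\to1/e$ and $D\sim V\sim(1+x)B$, and the formula follows.
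\end{proof}

\subsection{The Two Thresholds}

\begin{proof}[Proof of Theorem~\ref{t2}(a)]
By passing to subsequences, it suffices to consider $N\to\infty$ with $d^2/N\to\kappa\in[0,\infty]$. We show that Property~\ref{p2} eventually holds if $\kappa>\kappa_2$, and eventually fails if $\kappa<\kappa_2$.

Put $f_k=\ln\Pr[\mathcal E_k]-k\ln(1-\mathcal P_0)$. Property~\ref{p2} says that $f_k\le0$ for all $k\le B$. We have $f_0=f_1=0$, and inclusion--exclusion for two further bins gives
\begin{equation}\label{eq:second}
f_{k+2}-2f_{k+1}+f_k=\ln\Bigl(1+\frac{a_k^2}{(1-a_k)^2}\,\Gamma(N,B,k)\Bigr).
\end{equation}

Let $\kappa=\infty$. By Lemma~\ref{l:cov}(i) and \eqref{eq:second}, $f_k\le0$, except possibly when $B>100N$ and $k>B/2$. In that case put $\lambda=N/B<0.01$ and $t=3\lambda/2$. Since $e^z-z$ has nonnegative coefficients,
\[
\Pr[\mathcal E_k]=\frac{N!}{B^N}[z^N](e^z-z)^ke^{(B-k)z}\le\frac{N!\,e^{Bt}}{(Bt)^N}(1-te^{-t})^k .
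\]
Here $te^{-t}\ge1.47\lambda$ and $-\ln(1-\mathcal P_0)\le1.02\lambda$. As $k\lambda>N/2$, Stirling's formula gives
\[
f_k\le\bigl(\tfrac12-\ln\tfrac32\bigr)N-0.45k\lambda+O(\log N)\le-0.12N+O(\log N)<0 .
\]

Let $\kappa<\infty$. Put $h=1/((e-1)B)$ and
\[
\psi(x)=\frac{x-\ln(1+x)}2-\frac{\kappa x^2}{2(1+x)} .
\]
By Lemma~\ref{l:cov}(ii), the right side of \eqref{eq:second} is $h^2(\psi''(kh)+o(1))$. Summing twice, we get, uniformly for $2\le k\le B$,
\[
\frac{f_k}{\binom k2h^2}=\sum_{i=0}^{k-2}\frac{k-1-i}{\binom k2}\,\psi''(ih)+o(1)
=\int_0^12(1-t)\psi''(tkh)\,dt+o(1)=\frac{2\psi(kh)}{(kh)^2}+o(1).
\]
The middle step costs only $O(h)$. Indeed, the weights at the points $i/k$ and the density $2(1-t)$ have distribution functions within $O(1/k)$ of each other, and $t\mapsto\psi''(tkh)$ is $O(kh)$-Lipschitz. Finally,
\[
\frac{2\psi(x)}{x^2}=\frac{\chi(x)-\kappa}{1+x},\qquad
\chi(x)=\frac{(1+x)(x-\ln(1+x))}{x^2}=\int_0^1\frac{t(1+x)}{1+tx}\,dt .
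\]
The integral shows that $\chi$ is increasing, and $\chi(Bh)=\chi(1/(e-1))=\kappa_2$. So if $\kappa>\kappa_2$, then eventually $f_k<0$ for all $2\le k\le B$. If $\kappa<\kappa_2$, then eventually $f_B>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}(b)]
Let $B\ge N\ge2$. If bins $1,\dots,N-1$ are all singletons, then so is one of the bins $N,\dots,B$. These are increasing events of disjoint sets of indicators. The first has positive probability and the second has probability less than $1$. So they are strictly positively correlated, and negative association fails.

Now let $d\ge1$, and put $c_j=[z^{j+d}](e^z-z)^j$. Then $c_0=0$, and $c_j>0$ for $j\ge1$. A given value of $(I_1,\dots,I_B)$ with exactly $j$ zeros has probability $N!\,B^{-N}c_j$. By Fact~\ref{f:pem}, Property~\ref{p3} is equivalent to $c_{j-2}c_j\le c_{j-1}^2$ for $2\le j\le B$.

With $j+d$ balls in $j$ bins, and given $\mathcal E_{j-2}$, the values $11,10,01,00$ of the last two indicators have probabilities proportional to $c_{j-2},c_{j-1},c_{j-1},c_j$. So Property~\ref{p3} is equivalent to
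\[
\Gamma(j+d,\,j,\,j-2)\le0\qquad(2\le j\le B).
\]
Take any sequence of such triples with $j+d\to\infty$ and $d^2/(j+d)\to\kappa\in[0,\infty]$, where $\kappa\neq\kappa_3$. By Lemma~\ref{l:cov}, $\Gamma$ eventually has the sign of $\kappa_3-\kappa$; for finite $\kappa$, this is because $(1+x)/2\to\kappa_3$.

If $d^2\ge(\kappa_3+\eta)N$ and $N\to\infty$, then every choice of $j\le B$ has $j+d\to\infty$ and $d^2/(j+d)\ge\kappa_3+\eta$. So all the inequalities eventually hold. If $d^2\le(\kappa_3-\eta)N$, the one with $j=B$ eventually fails.
\end{proof}

\section{Bounding Singletons and Other Functions of the Bins}\label{sec:chernoff}

We now work in the setting of Theorem~\ref{t3}. Let $A_j$ be the set of balls in bin $j$, and suppose each ball lands there with probability at most $p_j<1$. Put $\mu_j=E[Y_j]$ and $\sigma^2=\Var Y$.

\medskip\noindent{\bf Intuition for Our Approach.} We first show that dependence adds only $O(\epsilon^2)$ to the exponent in Chernoff's method. The usual simplification of that exponent discards a term of order at least $\epsilon^3\mu$, which pays for the loss once $\epsilon^2\mu$ exceeds a small constant. Below that constant, a variance bound is already enough.

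\subsection{Inductive Argument}

\begin{lemma}\label{l:holder}
Let $x>0$ and $\beta=(e^x-1)/x$. Suppose $\beta p_j<1$ for all $j$, and put $c_j=1/(1-\beta p_j)$. If $g_1,\dots,g_B$ are positive functions on sets of balls with $\max g_j\le e^x\min g_j$, then
\[
E\Bigl[\prod_jg_j(A_j)\Bigr]\le\prod_jE\bigl[g_j(A_j)^{c_j}\bigr]^{1/c_j}.
\]
\end{lemma}

\begin{proof}
Write $c=c_j$. For $0\le q\le p_j$ and $0<y\le e^x$, we claim that
\begin{equation}\label{eq:local}
e^{cq(y-1)}\le1-q+qy^c .
\end{equation}
The two sides agree at $y=1$. Their derivatives in $y$ are $cq\,e^{cq(y-1)}$ and $cq\,y^{c-1}=cq\,e^{c\beta p_j\ln y}$. For $1\le y\le e^x$, concavity gives $\beta\ln y\ge y-1$, so the second derivative listed is at least the first. For $y\le1$, we have $\beta p_j\ln y\le q(y-1)$, so it is at most the first. This proves \eqref{eq:local}.

We argue by induction on $N$; the case $N=0$ is an equality. Let ball $N$ land in bin $j$ with probability $q_j$. For $A\subseteq\{1,\dots,N-1\}$, define
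\[
\tilde g_j(A)=\bigl((1-q_j)g_j(A)^{c_j}+q_j\,g_j(A\cup\{N\})^{c_j}\bigr)^{1/c_j}.
\]
Condition on the sets $A_j'=A_j\setminus\{N\}$, and put $y_j=g_j(A_j'\cup\{N\})/g_j(A_j')\le e^x$. By \eqref{eq:local}, the conditional expectation of $\prod_jg_j(A_j)$ is
\[
\Bigl(1+\sum_jq_j(y_j-1)\Bigr)\prod_jg_j(A_j')\le\prod_je^{q_j(y_j-1)}g_j(A_j')\le\prod_j\tilde g_j(A_j').
\]
Each $\tilde g_j$ takes values between $\min g_j$ and $\max g_j$, so the induction hypothesis applies to these functions. Since $E[\tilde g_j(A_j')^{c_j}]=E[g_j(A_j)^{c_j}]$, the lemma follows.
\end{proof}

\subsection{Analysis}

Take $g_j=e^{xY_j}$ in Lemma~\ref{l:holder}, take logarithms, and let $x\to0$. The linear terms agree, and the quadratic terms give
\begin{equation}\label{eq:var}
\sigma^2\le\sum_j\frac{\Var Y_j}{1-p_j}\le\sum_j\frac{\mu_j(1-\mu_j)}{1-p_j}.
\end{equation}

\begin{lemma}\label{l:mgf}
Under hypothesis (ii) of Theorem~\ref{t3}, $\sigma^2\le\min\{\frac43\mu,\ \mu+\frac1{12}\}$. Moreover, for $0<|\theta|\le1$,
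\[
\ln E[e^{\theta Y}]\le\mu(e^\theta-1)+0.26\,\gamma^2,
\]
where $\gamma=|\theta|$ if $\theta<0$, and $\gamma=e^\theta-1$ if $\theta>0$.
\end{lemma}

\begin{proof}
The $j$th term on the right of \eqref{eq:var} is at most $\frac43\mu_j$. It also equals $\mu_j+\mu_j(p_j-\mu_j)/(1-p_j)$, which is at most $\mu_j+p_j^2/3$. This gives the variance bound.

Apply Lemma~\ref{l:holder} with $x=|\theta|$ and $g_j=e^{\theta Y_j}$. Since $\beta\le e-1$, we have $1-\beta p_j\ge0.57$. Fix $j$, and put $c=c_j$ and $R=c(e^\theta-1)/(e^{c\theta}-1)$. By convexity, $E[e^{c\theta Y_j}]\le z:=1+\mu_j(e^{c\theta}-1)$. From $\ln(Rz)\le Rz-1$ we get
\[
\frac1c\ln E[e^{c\theta Y_j}]\le\mu_j(e^\theta-1)+\frac{R-1-\ln R}{c}.
\]
The function $H(y)=y/(1-e^{-y})=y+y/(e^y-1)$ satisfies $0\le H'\le1$ for $y>0$. There are two cases.
\begin{itemize}
\item If $\theta<0$, put $\tau=1-e^{-x}$. Then $R=H(cx)/H(x)$ lies in $[1,1+(c-1)\tau]$, and $R-1-\ln R\le(R-1)^2/2$. Also $\beta\tau=2(\cosh x-1)/x\le1.087\gamma$.
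\item If $\theta>0$, put $\tau=x$. Then $R=e^{-(c-1)x}H(cx)/H(x)\ge e^{-(c-1)\tau}$, and $R\le1$ because $(e^y-1)/y$ is increasing. Thus $R-1-\ln R\le(\ln R)^2/2$. Also $\beta\tau=\gamma$.
\end{itemize}
In both cases,
\[
\frac{R-1-\ln R}{c}\le\frac{(c-1)^2\tau^2}{2c}=\frac{(\beta\tau)^2p_j^2}{2(1-\beta p_j)}\le1.04\,\gamma^2p_j^2 .
\]
Summing over $j$ and using $\sum_jp_j^2\le1/4$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
We may assume $\sigma>0$. Put $s=\min\{\epsilon,\epsilon^2\}\mu$ and $M=\max\{\mu,s\}$, so that $(\epsilon\mu)^2=sM$. We must bound the lower tail by $e^{-s/2}$ and the upper tail by $e^{-s/3}$. By Cantelli's one-sided Chebyshev inequality, each tail has probability at most $1/J$, where $J=1+sM/\sigma^2$.

\smallskip{\it Part 1: hypothesis (ii), small $s$.} Lemma~\ref{l:mgf} gives $J\ge1+3s/4$, and also $J\ge1+12s/13$ when $s\ge1$. By convexity, the following inequalities need only be checked at the endpoints:
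\[
1+\tfrac34s\ge e^{s/2}\text{ on }[0,1],\quad
1+\tfrac{12}{13}s\ge e^{s/2}\text{ on }[0,2.1],\quad
1+\tfrac{12}{13}s\ge e^{s/3}\text{ on }[0,5].
\]
This settles the lower tail for $s\le2.1$ and the upper tail for $s\le5$.

\smallskip{\it Part 2: hypothesis (ii), large $s$.} For the lower tail with $s>2.1$, use Markov's inequality and Lemma~\ref{l:mgf} with $\theta=-\epsilon$. Since $e^{-\epsilon}\le1-\epsilon+\epsilon^2/2-\epsilon^3/8$, the logarithm of the probability is at most
\[
\epsilon(1-\epsilon)\mu+(e^{-\epsilon}-1)\mu+0.26\epsilon^2\le-\frac s2-\frac{s\epsilon}8+0.26\epsilon^2\le-\frac s2 .
\]
For the upper tail with $s>5$, take $\theta=\ln(1+\min\{\epsilon,1\})$. If $\epsilon\le1$, then
\[
(1+\epsilon)\ln(1+\epsilon)-\epsilon=\epsilon^2\int_0^1\frac{1-u}{1+u\epsilon}\,du\ge(2\ln2-1)\epsilon^2 .
\]
If $\epsilon>1$, then $(1+\epsilon)\ln2-1\ge(2\ln2-1)\epsilon$. Either way, the logarithm of the probability is at most $-(2\ln2-1)s+0.26\le-s/3$.

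\smallskip{\it Part 3: hypothesis (i).} If $B\ge4$, then (ii) holds with $p_j=1/B$. If $B=1$, then $Y$ is constant. For $B\in\{2,3\}$, \eqref{eq:var} and Cauchy--Schwarz give $\sigma^2\le\mu(B-\mu)/(B-1)$.

For the lower tail, $s\le\mu<B$, so $J\ge1+s(B-1)/(B-s)$. This equals $1/(1-s/2)$ for $B=2$ and $(1+s/3)/(1-s/3)$ for $B=3$. Both are at least $e^{s/2}$.

For the upper tail we may assume $s\le B$, since otherwise the event is empty. Then $J\ge1+s(B-1)/B\ge e^{s/3}$, by convexity and $B\ge e^{B/3}$.
\end{proof}

\section{Bounding Remaining Packets}

Fix a monotone algorithm and a constant $\delta\in(0,1/2)$, and let $n$ be sufficiently large. Put $T_k=w_1+\dots+w_k$. We show that little happens until the window size is about $n/\ln L$, and that about $L$ further windows are then necessary and sufficient. As in~\cite{BFH,ZCY}, the number $L$ arises from repeated squaring of the load.

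A window of size $w$ entered by $m$ packets has $m(1-1/w)^{m-1}$ successes in expectation. Theorem~\ref{t3} gives the following.

\begin{corollary}\label{c:window}
For every $w$ and every $m\le n$, the number of successes is within $n^{0.6}$ of its expectation with probability at least $1-2\exp(-n^{0.2}/3)$.
\end{corollary}

Each proof below applies this to at most $n^2$ windows, so we may assume that its conclusion holds in all of them.

\begin{lemma}\label{l:up}
If $w_i\ge(1+\delta)n/\ln L$, then with probability $1-O(1/n)$ the makespan is at most $T_{i+\lceil(1+\delta)L\rceil}$.
\end{lemma}

\begin{proof}
Put $w=(1+\delta)n/\ln L$, and let $m$ be the current number of packets. From window $i$ on, the expected number of successes is at least $m(1-1/w)^n\ge mL^{-1/(1+\delta)}/2$. While $m\ge w/4$, each window therefore removes at least a fraction $L^{-1/(1+\delta)}/3$ of the packets. So $m\le w/4$ after $O(L^{1/(1+\delta)}\ln\ln L)=o(L)$ windows.

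The expected number of failures in a window is at most $m^2/w$, so at most $\max\{2m^2/w,2n^{0.6}\}$ packets remain after it. Until $m\le2n^{0.6}$, each window thus reduces $2m/w\le1/2$ to at most its square. As $2^{-2^L}=1/n$, this lasts at most $\lceil L\rceil$ windows.

From then on, a packet fails in each window with conditional probability at most $n^{-1/3}$. After five more windows, the expected number of packets is at most $2n^{0.6-5/3}=O(1/n)$.
\end{proof}

\begin{lemma}\label{l:low}
If $w_j<(1-\delta)n/\ln L$ for all $j<i$, then with probability $1-O(1/n)$ the makespan is at least $\min\{5\Lambda,\ T_{i+\lfloor(1-\delta)L\rfloor}\}$.
\end{lemma}

\begin{proof}
We consider only windows that begin within the first $5\Lambda$ slots and have index at most $i+\lfloor(1-\delta)L\rfloor$.

Take such a window before window $i$, of size $w$, and suppose that $m\ge(1-\delta/2)n$ packets enter it. Then $y=m/w\ge(1+\delta/2)\ln L$. The expected number of successes is at most $wye^{1-y}\le wL^{-1-\delta/4}$. If $w\le n^{0.7}$, the expectation is $\exp(-\Omega(n^{0.3}))$, and we may assume that there is no success. Otherwise there are at most $2wL^{-1-\delta/4}$ successes. These windows have total length at most $6\Lambda$, and $12\Lambda L^{-1-\delta/4}=o(n)$. By induction, at least $(1-\delta/2)n$ packets survive them all.

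Put $U=10\Lambda\ge n$. A later window of size at most $U$, entered by $m\ge n^{0.9}$ packets, has at least $m(1-e^{-(m-1)/U})\ge m^2/(2U)$ failures in expectation. So at least $m^2/(3U)$ packets remain. Before window $i$ we have $m/(3U)\ge1/(60L)$. After $j\le(1-\delta)L+1$ such windows,
\[
m\ge3U(60L)^{-2^j}\ge n\,(60L)^{-2(\lg n)^{1-\delta}}\ge n^{0.9}.
\]
This proves the lemma if all the windows considered have size at most $U$. Otherwise, the first larger one is entered by at least $n^{0.9}$ packets. They all choose among its first $5\Lambda$ slots with probability at most $2^{-n^{0.9}}$, and if they do not, the makespan exceeds $5\Lambda$.
\end{proof}

\section{Bounding Makespan}

\subsection{Describing the Backoff Algorithms}\label{sec:describe}

Both versions of LLB go back to~\cite{BFH}. \defn{Smooth LLB} uses $w_i=\lceil v_i\rceil$, where $v_1=4$ and $v_{i+1}=(1+1/\lg\lg v_i)v_i$. \defn{Plateau LLB}, the version analyzed in~\cite{ZCY}, uses $\lceil\lg\lg w\rceil$ windows of size $w$ for each of $w=4,8,16,\dots$ in turn.

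\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{t4}]
In each part, $\delta$ is chosen small in terms of $C$.

\smallskip{\it Part 1: smooth LLB.} Let $i$ be the first index with $v_i\ge(1+\delta)n/\ln L$, and let $k=i+\lceil(1+\delta)L\rceil$. Then $v_{k+1}\sim(1+\delta)e^{1+\delta}n/\ln L$, which is less than $n$, and $k=O(L\log n)$. For $j\le k$, we have $v_j=(v_{j+1}-v_j)\lg\lg v_j\le L(v_{j+1}-v_j)$. Hence
\[
T_k\le Lv_{k+1}+k=\bigl((1+\delta)e^{1+\delta}+o(1)\bigr)\Lambda,
\]
and Lemma~\ref{l:up} applies.

\smallskip{\it Part 2: every monotone algorithm.} Given $0<C<e$, choose $\delta$ and $C'$ with $C/(1-\delta)^2<C'<e$. If the window sizes are bounded, then for large $n$ Lemma~\ref{l:low} applies to every $i$, and we are done. So let $w_i\to\infty$, and put $\ell_i=\lfloor(1-\delta)\lg\lg w_i\rfloor$.

For large $i$, take the least $n\ge16$ with $(1-\delta)n/\ln L>w_i$. For this $n$, we have $\ell_i\le\lfloor(1-\delta)L\rfloor$ and $\Lambda\sim\ell_iw_i/(1-\delta)^2$. By Lemma~\ref{l:low}, it suffices to show that $T_{i+\ell_i}>C'\ell_iw_i$ for infinitely many $i$. The argument is in the spirit of the classical $1/e$ oscillation criterion for delay equations~\cite{GL}.

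Suppose that $T_{i+\ell_i}\le C'\ell_iw_i$ for all large $i$. Then $w_{i+\ell_i}\le C'\ell_iw_i$, so $\ell_j\sim\ell_i$ uniformly for $i<j\le i+\ell_i$. Put $b_i=\ell_iw_i/T_i$. Using $e^y\ge ey$,
\[
C'b_i\ge\frac{T_{i+\ell_i}}{T_i}=\prod_{j=i+1}^{i+\ell_i}\Bigl(1-\frac{b_j}{\ell_j}\Bigr)^{-1}
\ge\exp\Bigl(\sum_{j=i+1}^{i+\ell_i}\frac{b_j}{\ell_j}\Bigr)\ge(e-o(1))\min_{i<j\le i+\ell_i}b_j .
\]
So there is a constant $\zeta<1$ such that every large $i$ has some $j>i$ with $b_j\le\zeta b_i$. Hence $\liminf b_i=0$. But the same display gives $C'b_i\ge1$, a contradiction.

\smallskip{\it Part 3: plateau LLB.} Let $w=\Theta(n/\ln L)$ be a power of two, and let $i$ be the first window of size $w$. The earlier windows have total length $(1+o(1))wL$. There are $(1+o(1))L$ windows of size $w$, and $(1+o(1))L$ of size $2w$.

For the upper bound, take the least power of two $w\ge(1+\delta)n/\ln L$. Lemma~\ref{l:up} bounds the makespan by
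\[
(2+2\delta+o(1))wL\le\bigl(4(1+\delta)^2+o(1)\bigr)\Lambda .
\]
For the lower bound, given a large power of two $w$, take the least $n\ge16$ with $(1-\delta)n/\ln L>w/2$. By Lemma~\ref{l:low}, the makespan is at least
\[
(2-\delta-o(1))wL=\bigl(2(1-\delta)(2-\delta)-o(1)\bigr)\Lambda .\qedhere
\]
\end{proof}

\section{Summary and Future Work}

For large $N$, the singleton indicators acquire Properties~\ref{p1}, \ref{p2} and~\ref{p3} as $(N-B)^2/N$ passes $1/2$, $\kappa_2$ and $\kappa_3$, the last only when $N>B$. The standard Chernoff bounds hold regardless, and we used them to find the optimal constant for monotone backoff.

Three questions remain. First, Theorem~\ref{t2} is asymptotic, and we do not have an exact criterion like that of Theorem~\ref{t1}. Second, negative association without conditioning lies between Properties~\ref{p2} and~\ref{p3}, and we have not located its threshold when $N>B$. Third, we do not know whether Theorem~\ref{t3} holds for identically distributed balls with no bound on the bin probabilities.

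\end{document}
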